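# A comparison principle for eigengap ratios, and the level of spectral tests when some communities are weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigengap-ratio test for the number of communities takes its critical value from the Gaussian Orthogonal Ensemble (GOE). This calibration has been justified only when every community produces a large eigenvalue, although the null hypothesis restricts nothing but a rank. We ask whether the test keeps its level on the rest of the null. Interlacing answers this for largest-eigenvalue tests but says nothing about ratios of gaps. We prove a comparison principle that does: if the likelihood ratio of a spectrum with respect to a Gaussian ensemble decreases with the skewness of every triple of eigenvalues, then all its gap ratios are jointly stochastically smaller than the Gaussian ones. It follows that infinitely strong signals are least favourable, in every finite dimension, for complex Gaussian noise with any nonnegative signal and for real Gaussian noise with a rank-one signal. For dense networks, the test keeps its level under weak and disassortative communities outside a vanishing window around the spectral threshold. For the symmetric two-block model we cover that window too, and the worst-case size converges to the nominal level.

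*Keywords:* network data, eigengap-ratio test, weak signals, least favourable distribution, stochastic ordering, Airy point process

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected graph on $n$ nodes without self-loops, with independent $A_{ij}\sim\text{Bernoulli}(P_{ij})$ for $i<j$. In block models the number of communities is $K=\operatorname{rank}P$. Fix $K_0$ and $\ell=K_{\max}-K_0\ge1$. To test $\mathbf H_0:K=K_0$, Wu, Ding, Zhang, Lan and Tsai (2026) use

$$\mathbb T=T\big(\lambda_{K_0+1}(A),\lambda_{K_0+2}(A),\dots\big),\qquad T(y)=\frac{y_1-y_{\ell+1}}{y_{\ell+1}-y_{\ell+2}}, \tag{1.1}$$

where eigenvalues are listed in decreasing order. They reject when $\mathbb T>c_\alpha$, the upper $\alpha$-quantile of $T$ for an $n\times n$ GOE matrix.

Their theory assumes that the nonzero eigenvalues of $P$ have modulus at least $cn\max_{ij}P_{ij}/K$. An analyst who does not know $K$ cannot check this, and $\mathbf H_0$ does not imply it. A weak or disassortative community produces no eigenvalue above the bulk, and a community near the spectral threshold distorts the edge of the bulk. We therefore ask:

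*Does the test keep its level on the whole null hypothesis, or can a community that is barely visible cause a false rejection?*

### 1.1 Summary of existing literature

For tests based on the size of $\lambda_{K_0+1}$, Cauchy interlacing shows that strong signals are least favourable (Johnstone, 2001; see Concordet, 2026, for likelihood ratios). Those tests need the noise level. Gap ratios remove it, but they are not monotone in the eigenvalues, and their existing null theory assumes well-separated signals (Onatski, 2009; Ding and Yang, 2022; Wu et al., 2026). Table 1 summarizes the position.

| Level guarantee | Unknown noise level | Subcritical or negative signals | Critical signals | Finite $n$ |
|---|---|---|---|---|
| This paper | ✓ | ✓ | Theorems 2 and 4 | Gaussian noise |
| Earlier gap-ratio theory | ✓ | × | × | × |
| Interlacing | × | ✓ | ✓ | Gaussian noise |

*Table 1: What is guaranteed under the null hypothesis.*

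The edge laws produced by critical signals are known (Baik, Ben Arous and Péché, 2005; Bloemendal and Virág, 2016). Bykhovskaya, Gorin and Sodin (2025) use them for uniform inference on signal strength. These limit theorems do not order the laws of gap ratios. The inequalities for $\beta$-ensembles that we know of concern positions or gaps (Baslingker, 2023; Baslingker, Krishnapur and Madiman, 2024; Johnston, 2026).

### 1.2 An overview of our results

Section 2 gives a correlation inequality for gap ratios (Theorem 1), which is the main new tool. Section 3.1 uses it to identify the least favourable signal under Gaussian noise (Theorem 2). Section 3.2 treats networks (Theorems 3 and 4) and the sequential estimator of $K$. The answer to our question is yes in every case we treat. Section 4 lists the cases left open, and the supplement contains all proofs.

## 2 The comparison principle

For $y_1>\dots>y_N$, define the consecutive gap ratios

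$$\rho_j(y)=\frac{y_j-y_{j+1}}{y_{j+1}-y_{j+2}},\qquad 1\le j\le N-2 .$$

Since $T=\sum_{i=1}^{\ell}\rho_i\rho_{i+1}\cdots\rho_\ell$, the statistic (1.1) is increasing in $\rho$. So is Onatski's statistic, which is a maximum of the $\rho_j$.

For random spectra, write $y\preceq y'$ if $\mathbb EF(\rho(y))\le\mathbb EF(\rho(y'))$ for every bounded, measurable, coordinatewise nondecreasing $F$. By Strassen's theorem, this means that $y$ can be realized as the image of $y'$ under a random increasing *concave* map. It is a version for spectra of the convex transform order of van Zwet (1964).

Let $\Delta(y)=\prod_{j<k}(y_j-y_k)$. Let $\gamma_N$ be the law on $\{y_1>\dots>y_N\}$ with density proportional to $\Delta(y)^\beta e^{-|y|^2/2}$, where $\beta=1$ (GOE) or $\beta=2$ (GUE). For a set $J$ of two or three indices, put

$$D_J=\sum_{i\in J}\frac{\partial_i}{\prod_{j\in J\setminus\{i\}}(y_i-y_j)} .$$

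Thus $D_Jf$ is a divided difference of the gradient of $f$. For a triple, $D_J$ raises the sum of cubes of the three coordinates while fixing their sum and sum of squares. Let $\mathcal C$ be the set of smooth, symmetric, nonnegative functions $L$ on $\mathbb R^N$ with $D_JL\le0$ for every triple $J$.

**Theorem 1.** *Let $\beta\in\{1,2\}$ and $N\ge3$, and let $L\in\mathcal C$ be $\gamma_N$-integrable. For every bounded, measurable, nondecreasing $F$,*

$$\mathbb E_{\gamma_N}[L\,F(\rho)]\le\mathbb E_{\gamma_N}[L]\;\mathbb E_{\gamma_N}[F(\rho)]. \tag{2.1}$$

*If instead $D_JL\ge0$ for every triple, the inequality is reversed.*

**Remark 1.** Because $D_J$ is a derivation, $\mathcal C$ is closed under products. It contains every smooth nonnegative function of $|y|^2$. It contains $\prod_j\varphi(y_j)$ whenever $\varphi\ge0$ is smooth and $(\log\varphi)'''\le0$ on the interval where $\varphi>0$. We shall use

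$$\varphi(x)=\exp(-e^{k(x-b)}),\qquad \varphi(x)=(b-x)^s e^{-\varepsilon/(b-x)}\mathbf 1\{x<b\}, \tag{2.2}$$

with $k,\varepsilon>0$ and $s\ge0$.

**Remark 2.** The FKG inequality turns a first-order condition on $L$ into a comparison of positions. The contraction theorem of Caffarelli (2000) turns a second-order condition into a comparison of distances. Theorem 1 is a third-order statement of this kind. Its proof uses the heat-flow transport of Kim and Milman (2012). The new ingredient is a commutation identity, Lemma S.1, which shows that Dyson's heat flow preserves $\mathcal C$.

## 3 Theoretical justification of the calibration

### 3.1 Gaussian noise

**Theorem 2.** *Let $M$ be a deterministic $n\times n$ self-adjoint matrix with $\operatorname{rank}M\le K_0\le n-3$. Suppose that either*

*(a) $W$ is a GOE matrix and $M$ is real, of rank at most one and of either sign; or*

*(b) $W$ is a GUE matrix and $M$ is positive semidefinite.*

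*Then, whatever the scale of $W$,*

$$\big(\lambda_{K_0+1}(W+M),\dots,\lambda_n(W+M)\big)\preceq\gamma_{n-K_0}.$$

So every test that rejects for large gap ratios, and is calibrated on $\gamma_{n-K_0}$, holds its level in finite samples. This includes signals at the critical threshold. The bound is sharp in (b), and in (a) when $K_0=1$. Indeed, if $M$ is $t$ times a projection of rank $K_0$ and $t\to\infty$, the left side converges to the spectrum of a minor of $W$.

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process, the edge limit of the GOE. Put $T_r=T(\mathfrak a_{r+1},\mathfrak a_{r+2},\dots)$. Each $T_r$ has a continuous law, since finitely many Airy points have a joint density. Taking $M=0$ and $K_0=1$ in Theorem 2(a) and letting $n\to\infty$ gives the following.

**Corollary 1.** *For every $r\ge0$, $T_{r+1}$ is stochastically smaller than $T_r$.*

**Remark 3.** The reversed inequality is also informative. A real white Wishart matrix of dimension $N$ with more than $N$ degrees of freedom has $L\propto\prod_j y_j^{s}e^{(y_j^2-y_j)/2}\mathbf 1\{y_j>0\}$ with $s\ge0$. By the reflection of (2.2), its gap ratios dominate those of $\gamma_N$. For such data, critical values from $\gamma_N$ are never conservative.

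### 3.2 Networks and the sequential estimator

Keep $K_0$ and $\ell$ fixed, and suppose that $c\le P_{ij}\le1-c$ for a constant $c\in(0,1/2)$. Put $s_{ij}=P_{ij}(1-P_{ij})/n$. For $\operatorname{Im}z>0$, let $m(z)$ be the solution with positive imaginary part of the Dyson equation

$$-\frac1{m_i(z)}=z+\frac{P_{ii}}{\sqrt n}+\sum_j s_{ij}m_j(z). \tag{3.1}$$

We assume the usual regularity condition $\sup_{n,i,z}|m_i(z)|<\infty$. It holds for every stochastic block model whose blocks have size of order $n$. There $m$ is constant on blocks, and the imaginary part of (3.1) gives $|m_i|^2\sum_{j}s_{ij}\le1$, with $j$ running over the block of $i$.

Let $\tau$ be the right endpoint of the support of the measure whose Stieltjes transform is $n^{-1}\sum_im_i$. Put $g_i=-m_i(\tau)>0$. The *signal strengths* $\theta_1,\dots,\theta_K$ are the nonzero eigenvalues of $\operatorname{diag}(g)P/\sqrt n$. The spectral threshold is $\theta=1$, and $K_+=\#\{k:\theta_k>1\}$ counts the visible communities.

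**Theorem 3.** *In this setting, let $\operatorname{rank}P\le K_0$. Assume that $|\theta_k-1|\ge n^{-1/3+\varepsilon_0}$ for all $k$ and some fixed $\varepsilon_0>0$. Along any sequence on which $r=K_0-K_+$ is constant, $\mathbb T$ converges in law to $T_r$. Consequently,*

$$\limsup_{n\to\infty}\mathbb P(\mathbb T>c_\alpha)\le\alpha,$$

*and the probability converges to $\alpha$ if $r=0$.*

The strengths may be negative or arbitrarily close to zero. Since (1.1) orders eigenvalues algebraically, every negative eigenvalue of $P$ contributes to $r$, however large its modulus. By Corollary 1, each further invisible community can only lower the limiting rejection probability.

In the basic two-community model, no window needs to be excluded.

**Theorem 4.** *Let $n$ be even and $K_0=2$. Consider two blocks of size $n/2$, with edge probability $p_{\rm in}$ within blocks and $p_{\rm out}$ between them. Then*

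$$\lim_{n\to\infty}\ \sup_{p_{\rm in},\,p_{\rm out}\in[c,1-c]}\mathbb P(\mathbb T>c_\alpha)=\alpha .$$

For a fixed $K_{\max}>K$, let $\widehat K$ be the smallest $K_0$ that is not rejected. If $\widehat K>K$, then the test rejects at $K_0=K$. Hence $\widehat K$ remains a valid lower confidence bound when some communities cannot be seen.

**Corollary 2.** *If the assumptions of Theorem 3 or Theorem 4 hold with $K_0=K$, then $\liminf_n\mathbb P(\widehat K\le K)\ge1-\alpha$.*

## 4 Concluding remarks

In the cases above, weak communities do not inflate the size of the eigengap-ratio test. The reason is a stochastic ordering that already holds in finite dimension.

We have not settled the whole null hypothesis, and three gaps remain.

1. We do not know whether Theorem 2(b) holds for real noise and signals of rank two or more. Its proof uses the description of GUE eigenvalues as non-colliding Brownian motions.
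2. For networks, we treat the critical window only in the symmetric two-block model.
3. Theorems 3 and 4 concern dense graphs and fixed $K_0$. Corollary 1 involves no noise model, so it applies to any sparse model for which the limit $T_r$ is established.

---

# SUPPLEMENTARY MATERIAL

Let $\lambda(X)$ denote the ordered spectrum of $X$. Let $B_t$ be standard Brownian motion on the real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices, with inner product $\operatorname{Tr}XY$. In dimension $N$, $\lambda(B_1)\sim\gamma_N$. For symmetric $f$, set

$$Q_tf(y)=\mathbb Ef\big(\lambda(\operatorname{diag}y+B_t)\big),\qquad \mathcal L=\nabla^2+\beta\sum_{j<k}D_{jk},$$

where $D_{jk}=D_{\{j,k\}}$. The operator $\mathcal L$ is the radial part of the matrix Laplacian.

Call a nonnegative integrable $L$ *admissible* if it satisfies (2.1) for every $F$ as in Theorem 1. Since (2.1) is linear in $L$, admissibility is preserved by mixtures and by limits in $L^1(\gamma_N)$.

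## S.1 Technical proofs

### S.1.1 Proof of Theorem 1

Step I shows that the heat flow preserves $\mathcal C$. Step II builds a transport that increases every gap ratio. Step III removes a truncation.

**Step I.** We show that $Q_tf\in\mathcal C$ for every bounded $f\in\mathcal C$.

First let $f$ have compact support. A smooth symmetric function is a smooth function of the elementary symmetric polynomials (Glaeser, 1963), so $X\mapsto f(\lambda(X))$ is smooth and compactly supported. Hence $f_t=Q_tf$ is smooth on $[0,\infty)\times\mathbb R^N$ and solves $2\partial_tf_t=\mathcal Lf_t$. Its derivatives vanish as $|y|\to\infty$, locally uniformly in $t$.

Fix $J=\{a,b,c\}$ and put

$$w=D_Jf_t=\frac{D_{ab}f_t-D_{bc}f_t}{y_a-y_c}.$$

By symmetry, in each of the divisions defining $w$ the numerator vanishes where the denominator does. So $w$ is smooth, and it is bounded by the $C^3$ norm of $f_t$ on a ball of fixed radius about $y$. In particular, $w$ vanishes at infinity.

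Let $\sigma_{jk}$ exchange $y_j$ and $y_k$. If $i\in J$ and $k\notin J$, then $D_{J-i+k}f_t=w\circ\sigma_{ik}$. If $j$ and $k$ are both in $J$, or both outside it, then $w\circ\sigma_{jk}=w$. Lemma S.1 therefore gives

$$2\partial_tw=\nabla^2w+\sum_{j<k}\big(\beta+2\cdot\mathbf 1\{j,k\in J\}\big)R_{jk}w,\qquad R_{jk}w=D_{jk}w+\frac{w\circ\sigma_{jk}-w}{(y_j-y_k)^2}. \tag{S.1}$$

The operators $R_{jk}$ are those of the Dunkl Laplacian, and we argue as in Rösler (1998). By Taylor's formula, $R_{jk}w$ extends continuously to $\{y_j=y_k\}$, where it equals $\frac12(\partial_j-\partial_k)^2w$. So (S.1) holds everywhere. Moreover, $R_{jk}w\le0$ at any global spatial maximum of $w$, whether or not $y_j=y_k$ there.

It follows that, for $\varepsilon>0$, the function $w-\varepsilon t$ cannot attain a positive maximum over $[0,t_0]\times\mathbb R^N$ at a positive time. Since $w\le0$ at time zero, $w\le0$ at all times.

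For bounded $f$, apply this to $f(y)\chi(|y|^2/R)\in\mathcal C$, where $\chi$ is a smooth cutoff, and let $R\to\infty$. For $t>0$ the heat extensions converge together with their derivatives.

**Step II.** Let $L$ be a positive constant plus a compactly supported member of $\mathcal C$, normalized so that $\mathbb E_{\gamma_N}L=1$. Its Ornstein–Uhlenbeck evolution is

$$L_t(y)=(Q_{1-e^{-2t}}L)(e^{-t}y).$$

This belongs to $\mathcal C$ by Step I. It is bounded below, has bounded derivatives, and tends to $1$ boundedly. Writing $\gamma$ for the density of $\gamma_N$, we have

$$\partial_t(L_t\gamma)=\operatorname{div}(\gamma\nabla L_t)=-\operatorname{div}(L_t\gamma\,v),\qquad v=-\nabla\log L_t .$$

The field $v$ is smooth and globally Lipschitz. By symmetry it is tangent to every hyperplane $\{y_j=y_k\}$. Its flow thus preserves the open chamber and carries $L\gamma_N$ to $L_t\gamma_N$. Along a trajectory,

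$$\frac{d}{dt}\log\rho_j=\frac{v_j-v_{j+1}}{y_j-y_{j+1}}-\frac{v_{j+1}-v_{j+2}}{y_{j+1}-y_{j+2}}=-(y_j-y_{j+2})\frac{D_{\{j,j+1,j+2\}}L_t}{L_t}\ge0 .$$

Hence $\mathbb E_{\gamma_N}[LF(\rho)]\le\mathbb E_{\gamma_N}[L_tF(\rho)]$, and the right side tends to $\mathbb E_{\gamma_N}F(\rho)$.

**Step III.** An integrable $L\in\mathcal C$ is the $L^1$ limit of $L\chi(|y|^2/R)+1/R$, so it is admissible. For the reversed inequality, apply the map $y_j\mapsto-y_{N+1-j}$. It preserves $\gamma_N$, changes the sign of $D_J$ for triples, and sends $\rho_j$ to $1/\rho_{N-1-j}$. ∎

### S.1.2 Proof of Theorem 2

By scaling, take $W=B_1$. The case $K_0=0$ is trivial. Put $N=n-K_0$ and split the spectrum as $x=(\lambda,y)$, where $\lambda$ holds the top $K_0$ eigenvalues. Write

$$h(\lambda,y)=\prod_{k\le K_0}\prod_{j\le N}(\lambda_k-y_j)_+ .$$

We show that the density of $y$ with respect to $\gamma_N$ is admissible. Steps I and II treat (a), and Steps III and IV treat (b).

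**Step I.** Let $\theta=\operatorname{Tr}M$. Given $\lambda$, the density of $y$ with respect to $\gamma_N$ is proportional to

$$L_\lambda(y)=h(\lambda,y)\,I_\theta(x),\qquad I_\theta(x)=\mathbb E\exp\Big(\theta\sum_ix_iv_i^2\Big),$$

where $v$ is uniform on the unit sphere of $\mathbb R^n$. Put $h_1=\prod_j(\lambda_1-y_j)$. It suffices to prove that

$$D_J(h_1I_\theta)\le0\quad\text{on }\{\max_jy_j<\lambda_1\} \tag{S.2}$$

for every triple $J$ of $y$-coordinates. Indeed, by (S.2) and (2.2), the function $L_\lambda\prod_je^{-\varepsilon/(\lambda_{K_0}-y_j)_+}$ then lies in $\mathcal C$. It increases to $L_\lambda$ as $\varepsilon\downarrow0$. So $L_\lambda$ is admissible, and so is its mixture over $\lambda$.

**Step II.** The vector $(v_i^2)$ has the Dirichlet$(\frac12,\dots,\frac12)$ law. For $s>\lambda_1$ this gives the classical formula

$$\int_0^\infty e^{-s\theta}\,\frac{\theta^{n/2-1}}{\Gamma(n/2)}\,I_\theta(x)\,d\theta=\Pi(s):=\prod_{i=1}^n(s-x_i)^{-1/2}.$$

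Let $d_1,d_2,d_3>0$ be the numbers $\lambda_1-y_j$ for $j\in J$. Put $u=s-\lambda_1$ and $\phi(u)=\prod_id_i/(u+d_i)$. The second divided difference of $y\mapsto(s-y)^{-1}$ is $\prod_{j\in J}(s-y_j)^{-1}$. Therefore

$$D_J\Pi=\frac{\phi\,\Pi}{2d_1d_2d_3},\qquad D_Jh_1=-\frac{h_1}{d_1d_2d_3},\qquad -D_J(h_1\Pi)=\frac{h_1}{2d_1d_2d_3}\,(2-\phi)\,\Pi .$$

As a function of $u$, $\Pi$ is $u^{-1/2}\phi^{1/2}$ times a completely monotone function. By Lemma S.2, $(2-\phi)\Pi$ is completely monotone. Bernstein's theorem and the uniqueness of Laplace transforms now give (S.2) for every $\theta>0$.

The function $D_J\Pi$ is also completely monotone, so $D_JI_\theta\ge0$ for $\theta>0$ and every $x$. Since $I_{-\theta}(x)=I_\theta(-x)$ and $D_J$ is odd under $x\mapsto-x$, we get $D_JI_\theta\le0$ for $\theta\le0$. Together with $D_Jh_1\le0$, this gives (S.2) for $\theta\le0$. Part (a) follows.

**Step III.** Now let $\beta=2$. The law of $W+M$ is continuous in $M$ in total variation. We may therefore assume that $M$ has $K_0$ distinct positive eigenvalues $\theta$, chosen in a dense set.

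From a simple spectrum $x(0)$, the eigenvalues of Hermitian Brownian motion are independent Brownian motions reweighted by $\Delta(x(1))/\Delta(x(0))$ on the event of no collision before time $1$ (Grabiner, 1999). On the ordered chamber, $\Delta(x)=\Delta(\lambda)\Delta(y)h(\lambda,y)$. Compare the $n$-particle process with two independent such processes $\lambda(t)$ and $y(t)$, of sizes $K_0$ and $N$. The density of the former with respect to the latter is

$$\frac{h(\lambda(1),y(1))}{h(\lambda(0),y(0))}\ \mathbf 1\Big\{\min_{0\le t\le1}\big(\lambda_{K_0}(t)-y_1(t)\big)>0\Big\}. \tag{S.3}$$

This is the Brownian Gibbs property; compare Corwin and Hammond (2014).

Take $\lambda(0)=\theta$ and let $y(0)\to0$. In the matrix realization the paths converge uniformly, and $y(t)$ becomes the spectrum of an $N\times N$ Brownian motion $B_t$ started at zero. Adding a constant to every entry of $\theta$ adds the same constant to the minimum in (S.3). So for all but countably many such shifts, the limiting minimum has no atom at zero. For these $\theta$, dominated convergence shows that (S.3) remains valid at $y(0)=0$, with either $>$ or $\ge$.

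**Step IV.** By time inversion, $B_t/t=B_1+\widetilde B_{1/t-1}$ for $0<t\le1$, where $\widetilde B$ is a Brownian motion independent of $B_1$. The density of $y(1)$ with respect to $\gamma_N$ is thus a mixture, over the path $\lambda(\cdot)$, of the functions

$$h(\lambda(1),y)\;\mathbb P\big(\lambda_1(\operatorname{diag}y+\widetilde B_s)\le b(s)\ \text{for all }s\ge0\big), \tag{S.4}$$

where $b(s)=(1+s)\lambda_{K_0}(1/(1+s))$.

Take a dense sequence $s_1,s_2,\ldots$ in $(0,\infty)$. The probability in (S.4) is the limit, as $k\to\infty$ and then $q\to\infty$, of

$$\mathbb E\prod_{i\le q}\prod_{j\le N}\exp\Big(-e^{k[\lambda_j(\operatorname{diag}y+\widetilde B_{s_i})-b(s_i)]}\Big).$$

By the Markov property, this expectation is obtained by alternately applying operators $Q_t$ and multiplying by bounded members of $\mathcal C$. It lies in $\mathcal C$ by Step I of Section S.1.1. The factor $h$ is an increasing limit of members of $\mathcal C$, by (2.2). Hence (S.4) is admissible by dominated convergence, and (b) follows. ∎

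### S.1.3 Proof of Theorem 3

Write $A/\sqrt n=H+M$, with $H=(A-P)/\sqrt n$ and $M=P/\sqrt n$. Factor $M=U\Theta U^\top$, where $\Theta=\operatorname{diag}(\theta_k)$ and $U^\top\operatorname{diag}(g)U=I$. With $\kappa\asymp1$ as in Lemma S.3, set

$$x_k(X)=\kappa n^{2/3}(\lambda_k(X)-\tau),\qquad z(\zeta)=\tau+\kappa^{-1}n^{-2/3}\zeta,\qquad G(z)=(H-z)^{-1}.$$

Let $\mathcal N_X(x)=\#\{k:x_k(X)>x\}$ and $\xi=\mathcal N_{H+M}-\mathcal N_H$. By interlacing, $|\xi|\le K$.

Steps I and II are a form of eigenvalue sticking, proved for Wigner matrices by Knowles and Yin (2013). Step III deduces the level.

**Step I.** Fix $\zeta$ with $\operatorname{Im}\zeta>0$. By Lemmas S.3 and S.4, with probability $1-o(1)$,

$$\Theta^{-1}+U^\top G(z(\zeta))U=(\Theta^{-1}-I)+O(n^{-1/3+\varepsilon_0/2}).$$

We may assume that $\varepsilon_0<1/3$. The diagonal entries of $\Theta^{-1}-I$ then have modulus at least $n^{-1/3+\varepsilon_0}/2$. They are negative exactly when $\theta_k<0$ or $\theta_k>1$.

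The eigenvalues of the left side lie in the upper half-plane. By Gershgorin's theorem, $K_++\#\{k:\theta_k<0\}$ of them have argument $\pi-o(1)$, and the others have argument $o(1)$. Lemma S.5 gives

$$\frac1\pi\int\xi(x)\frac{\operatorname{Im}\zeta}{|x-\zeta|^2}\,dx-K_+\to0\quad\text{in probability.}$$

**Step II.** Poisson kernels span a dense subspace of $L^1(\mathbb R)$, and $\xi$ is bounded. So $\xi\to K_+$ in probability in the weak-* topology. By Lemma S.4, $(x_k(H))_k$ converges in law to $(\mathfrak a_k)_k$.

Using Skorokhod's representation, assume that both limits hold almost surely. The monotone functions $\mathcal N_{H+M}=\mathcal N_H+\xi$ then converge weakly to $K_++\#\{k:\mathfrak a_k>x\}$, and hence at each of its continuity points. Thus $x_{K_++k}(H+M)\to\mathfrak a_k$ for each $k$, and $\mathbb T\Rightarrow T_r$.

**Step III.** Pass to a subsequence on which $r$ is constant and $c_\alpha$ converges to some $c^*$. The GOE statistic converges to $T_0$, whose law is continuous, so $\mathbb P(T_0\ge c^*)=\alpha$. By Corollary 1,

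$$\limsup_n\mathbb P(\mathbb T>c_\alpha)\le\mathbb P(T_r\ge c^*)\le\alpha .$$

When $r=0$, continuity gives convergence to $\alpha$. ∎

### S.1.4 Proof of Theorem 4

Let $\sigma^2=\frac12[p_{\rm in}(1-p_{\rm in})+p_{\rm out}(1-p_{\rm out})]$. Replace $A/\sqrt n$ by $(A+p_{\rm in}I)/(\sigma\sqrt n)$, which does not change $\mathbb T$. Then each $m_i$ is the Stieltjes transform of the semicircle law, $\tau=2$, $\kappa=g_i=1$, and

$$M=\theta_1ee^\top+\theta_2uu^\top,\qquad \theta_1=\frac{\sqrt n\,(p_{\rm in}+p_{\rm out})}{2\sigma},\qquad \theta_2=\frac{\sqrt n\,(p_{\rm in}-p_{\rm out})}{2\sigma}.$$

Here $e$ has entries $n^{-1/2}$, and $u$ has entries $\pm n^{-1/2}$ according to the block.

For fixed $p_{\rm in}>p_{\rm out}$, Theorem 3 gives rejection probability tending to $\alpha$. It also gives the upper bound along every sequence on which $\theta_2$ stays away from $1$. It remains to treat sequences with $\theta_2\to1$.

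**Step I.** Let $W$ be a GOE matrix with off-diagonal variance $1/n$. Define $G_W$ and $\xi_W$ as above, for the pair $W$ and $W+\theta_2uu^\top$. By Lemma S.5, the Poisson integral of $\xi_W$ at $\zeta$ equals $\pi^{-1}\arg(\theta_2^{-1}+u^\top G_Wu)$.

Let $\psi$ be the top eigenvector of $W$, which is uniform on the sphere. Then

$$n^{1/3}\operatorname{Im}u^\top G_Wu\ge n(u^\top\psi)^2\,\frac{\operatorname{Im}\zeta}{|x_1(W)-\zeta|^2},$$

and the right side is bounded away from zero in probability. By Lemmas S.4 and S.6, so is $n^{1/3}\operatorname{Im}u^\top Gu$.

Take $\delta=n^{-1/3+3\varepsilon}$ with $\varepsilon$ small. By Lemma S.4, with probability $1-o(1)$ the matrix $\Theta^{-1}+U^\top GU$ has diagonal entries $-1+o(1)$ and $\theta_2^{-1}+u^\top Gu=o(1)$, and off-diagonal entries $O(\delta)$. Its eigenvalues are therefore $-1+o(1)$ and $\theta_2^{-1}+u^\top Gu+O(\delta^2)$. Since $\delta^2=o(n^{-1/3})$, the Poisson integral of $\xi-1$ equals

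$$\pi^{-1}\arg(\theta_2^{-1}+u^\top Gu)+o_{\mathbb P}(1).$$

**Step II.** The function $\arg$ has bounded derivatives on every half-plane $\{\operatorname{Im}w\ge c'\}$ with $c'>0$. So Lemmas S.4 and S.6 compare these arguments jointly with the eigenvalues. By weak-* compactness, pass to a subsequence on which $((x_k(W))_k,\xi_W)$ converges in law. Then $((x_k(H))_k,\xi-1)$ has the same limit.

The monotonicity argument of Step II in Section S.1.3 now shows that $(x_{k+1}(H+M))_{k\ge2}$ and $(x_k(W+\theta_2uu^\top))_{k\ge2}$ have a common limit in law, $(x_k^*)_{k\ge2}$. By interlacing, $\mathfrak a_k\le x_k^*\le\mathfrak a_{k-1}$. In particular $x_2^*>x_{\ell+3}^*$, so $T$, with values in $[0,\infty]$, is almost surely continuous at the limit.

Hence $\mathbb T\Rightarrow T(x_2^*,x_3^*,\dots)$. By Theorem 2(a) with $K_0=1$, this limit is stochastically smaller than $T_0$. Conclude as in Step III of Section S.1.3. ∎

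### S.1.5 Supporting lemmas

**Lemma S.1.** *For a triple $J$, on the set where the coordinates are distinct,*

$$D_J\mathcal L=\Big(\mathcal L+2\sum_{\{i,j\}\subset J}D_{ij}\Big)D_J+\beta\sum_{i\in J}\sum_{k\notin J}\frac{D_{J-i+k}-D_J}{(y_i-y_k)^2}.$$

*Proof.* Let $J=\{a,b,c\}$, $E_J=\sum_{\{i,j\}\subset J}D_{ij}$, and $\Delta_J=(y_a-y_b)(y_a-y_c)(y_b-y_c)$. Then

$$\Delta_JD_J=(y_b-y_c)\partial_a+(y_c-y_a)\partial_b+(y_a-y_b)\partial_c .$$

This is the generator of a rotation, so it commutes with $\nabla^2$. Since $\Delta_J$ is harmonic and $\nabla\log\Delta_J\cdot\nabla=E_J$, we obtain $D_J\nabla^2=(\nabla^2+2E_J)D_J$.

It remains to commute $D_J$ with the first-order terms. It commutes with $D_{kl}$ when $k,l\notin J$. The other commutators are vector fields in three or four variables. Such a field is determined by its action on $\prod_i(z-y_i)$, the product over those variables, whose coefficients are local coordinates. For a subset $S$ of the variables, $D_S$ divides this polynomial by $-\prod_{i\in S}(z-y_i)$.

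Let $q=\prod_{i\in J}(z-y_i)$. Then $D_Jq=-1$ and $E_Jq=y_a+y_b+y_c-3z$. Both $E_JD_J$ and $D_JE_J$ annihilate $q$, so $[D_J,E_J]=0$.

For $k\notin J$, let $E_k=\sum_{i\in J}D_{ik}$ and $p=(z-y_k)q$. Then $E_kp=-\partial_zq$, which $D_J$ annihilates, and $D_Jp=y_k-z$. Hence

$$[D_J,E_k]p=-E_ky_k=\sum_{i\in J}\frac1{y_i-y_k}=\sum_{i\in J}\frac{(D_{J-i+k}-D_J)p}{(y_i-y_k)^2},$$

because $(D_{J-i+k}-D_J)p=y_i-y_k$. Summing the commutators proves the identity. ∎

**Lemma S.2.** *Let $0<d_1\le d_2\le d_3$ and $\phi(u)=\prod_id_i/(u+d_i)$. Then $\Phi=u^{-1/2}\phi^{1/2}(2-\phi)$ is completely monotone on $(0,\infty)$.*

*Proof.* Let $\mu_1,\mu_2,\mu_3$ be the roots of $\prod_i(1-\mu/d_i)=\frac12$. They satisfy $\sum_i\mu_i=\sum_id_i$, and $2-\phi=2\prod_i(u+\mu_i)/(u+d_i)$.

The product $\prod_i(1-\mu/d_i)$ decreases on $(-\infty,d_1]$, and $(4/5)^3>\frac12$. So exactly one root lies in that interval, say $\mu_1$, and $d_1/5<\mu_1<d_1$. It follows that $\mu_2+\mu_3>d_2+d_3$. These two roots are either complex conjugates or both in $(d_2,d_3)$. In either case, convexity gives

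$$e^{-\mu_2t}+e^{-\mu_3t}\le e^{-d_2t}+e^{-d_3t}\qquad(t\ge0).$$

Now $-\Phi'/\Phi$ is the Laplace transform of

$$\frac12+\frac32\sum_ie^{-d_it}-\sum_ie^{-\mu_it}\ \ge\ \frac12+\frac32s^5-s,\qquad s=e^{-d_1t/5}.$$

By the inequality of arithmetic and geometric means,

$$\tfrac32s^5+4\cdot\tfrac18\ge5\,(3/8192)^{1/5}s\ge s,$$

since $3\cdot5^5>8192$. Thus $-\Phi'/\Phi$ is completely monotone. By Leibniz's rule and induction, so is $\Phi$. ∎

For the remaining lemmas, let $H^+=H+Z$, where $Z$ is an independent diagonal matrix with independent $N(0,s_{ii})$ entries. We write $m$ also for $\operatorname{diag}(m)$.

**Lemma S.3.** *There is a deterministic $\kappa\asymp1$ with the following properties.*

*(i) The sequence $(x_k(H^+))_k$ converges to $(\mathfrak a_k)_k$ in finite-dimensional distributions.*

*(ii) Fix $R,D,\varepsilon>0$, with $\varepsilon$ small, and deterministic vectors $u,v$ of bounded norm. With probability $1-O(n^{-D})$,*

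$$\big|u^\top\big((H^+-z)^{-1}-m(z)\big)v\big|\le n^{-1/3+2\varepsilon}$$

*for all $z=z(\zeta)$ with $|\zeta|\le R$ and $\operatorname{Im}\zeta\ge n^{-\varepsilon}$.*

*(iii) For fixed $\zeta$, $\max_i|m_i(z(\zeta))+g_i|=O(n^{-1/3})$. Also $g_i\asymp1$.*

*Proof.* Parts (i) and (ii) are Theorems 2.11 and 2.6 of Alt, Erdős, Krüger and Schröder (2020), in the numbering of the arXiv version. They apply to real symmetric matrices with independent entries, bounded mean matrix, all variances of order $1/n$, bounded normalized moments and a bounded solution of the Dyson equation. The extreme edge is regular by their Remark 2.5.

Their Proposition 3.1(iii), with the imaginary part of (3.1), gives $\operatorname{Im}m_i(z)\le C|z-\tau|^{1/2}$ near $\tau$. Integrating $|m_i'|\le\operatorname{Im}m_i/\operatorname{Im}z$ along the segment from $\tau$ to $z(\zeta)$ proves the first claim in (iii). The second follows from (3.1) and the bound on $m$. ∎

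Fix $0<\varepsilon<1/100$ and put $\delta=n^{-1/3+3\varepsilon}$. An *edge observable* of a symmetric matrix with resolvent $G$ is one of the following.

- The real or imaginary part of $n^{1/3}u^\top G(z(\zeta))v$, for fixed $\zeta$ and columns $u,v$ of $U$.
- The sum $\sum_kf_n(x_k)$, where $f\in C_c^1(\mathbb R)$ and
$$f_n(x)=\frac1{\pi n}\sum_{l\in\mathbb Z}f(l/n)\operatorname{Im}\frac1{x-l/n-\mathrm in^{-\varepsilon}} .$$

The second kind is a linear combination, with bounded total weight, of the quantities $n^{-2/3}\operatorname{Im}\operatorname{Tr}G(z)$ at $O(n)$ points $z$.

We have $|f_n(x)-f(x)|\le Cn^{-\varepsilon/2}/(1+x^2)$. The local law at $\zeta=\mathrm i$, applied with a smaller exponent, gives $\sum_k(1+x_k^2)^{-1}\le n^{\varepsilon/4}$ with probability $1-o(1)$. So whenever that law holds, the second observable equals $\sum_kf(x_k)+o_{\mathbb P}(1)$.

Below, $Y$ is a fixed finite vector of edge observables. The test function $F$ may depend on $n$, and it is uniformly bounded together with its first four derivatives.

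**Lemma S.4.** *We have $\mathbb EF(Y(H))-\mathbb EF(Y(H^+))\to0$. For fixed $\zeta$, with probability $1-o(1)$,*

$$|u^\top(G-m)v|\le2\delta$$

*for all $u,v$ among the coordinate vectors and the columns of $U$. Lemma S.3(i) holds for $H$.*

*Proof.* Let $H_t=H+\sqrt t\,Z$, with resolvent $G_t$, and fix an integer $p\ge3/\varepsilon$. Put

$$\Lambda=\sum_{z,u,v}\big|u^\top(G_t-m)v/\delta\big|^{2p},$$

where $z$ runs over the $O(n)$ points involved and $u,v$ over the vectors in the statement. The sum has $O(n^3)$ terms. By Lemma S.3(ii), $\Lambda\to0$ in probability at $t=1$.

Let $\partial$ denote differentiation in the $(i,i)$ entry. On $\{\Lambda\le2\}$, the first two derivatives of $u^\top G_tv$ are $O(\omega_i)$, where $\omega_i=u_i^2+v_i^2+\delta^2$. Moreover,

$$\frac1n\sum_i\omega_i=O(\delta^2),\qquad \frac1n\sum_i\omega_i^2=O(1/n).$$

On the same event, Hölder's inequality bounds the analogues of $\Lambda$ with exponents $2p-1$ and $2p-2$ by $Cn^{3/p}\le Cn^\varepsilon$. Consequently,

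$$\frac1n\sum_i\big(|\partial\Lambda|^2+|\partial^2\Lambda|+|\partial Y|^2+|\partial^2Y|\big)\le Cn^{2\varepsilon}\Big(\delta+\frac1{n\delta^2}\Big)+Cn^{-1/3}+Cn^{1/3}\delta^2=o(1).$$

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Gaussian integration by parts gives

$$\frac d{dt}\mathbb E[\chi(\Lambda)F(Y)]=\frac12\sum_is_{ii}\,\mathbb E\,\partial^2[\chi(\Lambda)F(Y)]=o(1),$$

uniformly in $t$. The choice $F=1$ proves the resolvent bound, and a general $F$ then gives the comparison. As $\varepsilon$ is arbitrary, $\sum_k\delta_{x_k(H)}$ converges vaguely in law to the Airy process.

Finally, let $\psi$ be a top eigenvector of $H$. Then $\lambda_1(H^+)\ge\lambda_1(H)+\psi^\top Z\psi$, and the last term is symmetric given $H$. Hence $\mathbb P(x_1(H)>x)\le2\,\mathbb P(x_1(H^+)>x)$. No point escapes to $+\infty$, so the ordered points converge. ∎

**Lemma S.5.** *The eigenvalues $\nu_k$ of $\Theta^{-1}+U^\top G(z(\zeta))U$ lie in the upper half-plane, and*

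$$\int\xi(x)\frac{\operatorname{Im}\zeta}{|x-\zeta|^2}\,dx=\sum_k\arg\nu_k-\pi\,\#\{k:\theta_k<0\}.$$

*Proof.* This is Krein's spectral shift formula. The matrix has positive definite imaginary part, which gives the first claim. The left side is a continuous argument of

$$\frac{\det(H+M-z)}{\det(H-z)}=\det\Theta\,\det(\Theta^{-1}+U^\top GU).$$

So is the right side. Both vanish as $\zeta\to\mathrm i\infty$, so they are equal. ∎

**Lemma S.6.** *In the setting of Section S.1.4, suppose that $\theta_2\to1$ and that the observables of the first kind involve only $u^\top Gu$. Then $\mathbb EF(Y(H^+))-\mathbb EF(Y(W))\to0$.*

*Proof.* This is a Green function comparison in the style of Erdős, Yau and Yin (2012). Here $p_{\rm in}-p_{\rm out}=O(n^{-1/2})$. The entries of $H^+$ are centred, with variances $n^{-1}+\vartheta u_iu_j$ for some $\vartheta=O(n^{-1/2})$. Its off-diagonal third cumulants are $\kappa_3n^{-3/2}+O(n^{-2})$, with $\kappa_3$ bounded and independent of $i,j$.

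Put $X_t=\sqrt t\,H^++\sqrt{1-t}\,W$, and let $G$ now denote its resolvent. All row sums of its variance matrix equal $1+(1-t)/n$. So Lemma S.3(ii) holds for $X_t$, with error $\delta$ around the semicircle transform $m$. By a resolvent expansion, this persists up to a constant factor when one entry is replaced by any number of size $O(n^{-1/2+\varepsilon})$. The exceptional events are negligible because $\|G\|\le n$.

Each observable is a combination of real and imaginary parts of $n^{1/3}v^\top Gv$, where $v=u$ or $v$ is averaged over the coordinate vectors. For $i\ne j$ and $E=e_ie_j^\top+e_je_i^\top$,

$$\partial_{ij}^k\,v^\top Gv=(-1)^kk!\,v^\top G(EG)^kv .$$

The product of the two outer resolvent factors is $O(\delta^2)$ after averaging. So the first four derivatives of $F(Y)$ are $O(\omega)$, where $\omega=n^{1/3}\delta^2$. The same holds when $i=j$. Replacing the inner factors by $m$, we find, again after averaging,

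$$\partial_{ij}^2\,v^\top Gv=2m\big((Gv)_i^2+(Gv)_j^2\big)+O(\delta^3),$$

$$\partial_{ij}^3\,v^\top Gv=-12m^2(Gv)_i(Gv)_j+O(\delta^3).$$

By the chain rule,

$$\partial_{ij}^2F=\varphi_i+\varphi_j+O(\omega^2),\qquad \partial_{ij}^3F=\varphi_{ij}+O(\omega^2),$$

with $\varphi_i,\varphi_{ij}=O(\omega)$. Since $\sum_{i,j}(Gv)_i(Gv)_j=n(e^\top Gv)^2=O(n)$, we also have $\sum_{i\ne j}\varphi_{ij}=O(n^{4/3})$.

The cumulant expansion now gives

$$\frac d{dt}\mathbb EF=\frac\vartheta2\sum_{i<j}u_iu_j\,\mathbb E\,\partial_{ij}^2F+\frac{\sqrt t\,\kappa_3}{4n^{3/2}}\sum_{i<j}\mathbb E\,\partial_{ij}^3F+O(\omega).$$

The error collects the diagonal entries, the nonconstant part of the third cumulants and the fourth-order remainder. Because $\sum_ju_j=0$, the terms $\varphi_i+\varphi_j$ contribute $O(\vartheta\omega)$. The total is $O(n^{1/2}\omega^2+n^{-1/6}+\omega)=o(1)$. Integrating over $t\in[0,1]$ completes the proof. ∎
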